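# The Rate Region of a Coded Multicast Switch by Delays and XORs

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sundararajan, Médard, Kim, Eryilmaz, Shah and Koetter showed that the rate region of a multicast crossbar switch with fanout splitting and intra-flow linear coding is described by the stable set polytope of the enhanced conflict graph. Their proof rests on MDS codes, with a further network coding argument to control the field size. We give a self-contained proof that needs neither. Each input sends XORs of delayed packets, following a known shift-and-XOR pattern, and each output recovers one packet at a time by cancellation. Decoding succeeds because the minimum of $k$ linear functions has at most $k-1$ corners. The proof covers every packet length and every real rate vector in the region, including the boundary. The schedule is computed from the rates. It keeps the backlog bounded when cumulative arrivals stay within a constant of their nominal values, and sublinear whenever the arrivals have the given average rates.

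## I. INTRODUCTION

An input-queued crossbar switch achieves full throughput for unicast traffic [1]. For multicast traffic it does not, even with fanout splitting, that is, even if a packet may reach its outputs in different slots [2]. Sundararajan *et al.* [3] determined the rate region when the inputs may also form linear combinations within each flow. A rate vector is achievable exactly when its enhanced version lies in the stable set polytope of the enhanced conflict graph. This graph goes back to [4], and [5] is the journal version of [3].

The substance of that theorem is a coding problem. Time-sharing gives each output of a flow the right number of transmissions, but different outputs hear different ones. Reference [3] solves this by making every transmission innovative, *i.e.* linearly independent of what each recipient already holds. For rational rates it uses a maximum distance separable (MDS) code, whose field grows with the frame length. It then reduces the field size to the fanout by invoking general multicast network codes. Its online argument, for rates strictly inside the region, finds innovative packets by counting vectors outside a union of subspaces. Reference [6] gives an explicit rule for such packets on a broadcast channel.

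All these arguments need a field that grows with the fanout or the frame. This is tied to the demand for innovation: over a field of size $q$, no packet may be innovative for all of $q+1$ receivers [7].

We drop that demand, allow a bounded number of redundant transmissions, and let the code run across frames. This has two consequences:

1) The whole coding step becomes one formula and a one-paragraph lemma. Achievability uses no MDS codes, field extensions, rank arguments or multicast coding theorem, and there is no field size to control.
2) For every real rate vector in the region, an offline XOR schedule keeps each backlog within a constant of the backlog of a private server running at the rate of that flow.

The code is not ours. It is the Vandermonde case of the shift-and-XOR storage codes of Sung and Gong [8], whose decoding was refined by Fu *et al.* [9]. It is also an instance of the Mojette transform of discrete tomography [10], [11]. Our Lemma 1 is a streaming form of these decoding results, and its proof is a version of the convex-hull reasoning used in tomography. Shifts and delays have replaced large fields in other network coding problems [12], [13]. Interleaving schedules to match real rates is familiar from Birkhoff-von Neumann switches [14], and our converse is the averaging argument given in [3]. What we add is the resulting proof of the switch theorem, which we have not seen elsewhere.

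Section II shows the code on a small switch. Section III proves the theorem and applies it to other notions of stability. Section IV concludes.

## II. DELAYS REPLACE A LARGE FIELD – AN EXAMPLE

Take a $2\times 6$ switch, and label its outputs by the pairs from $\{0,1,2,3\}$. Input 1 has a broadcast flow of rate $\frac12$. Input 2 has four flows $g_0,\dots,g_3$ of rate $\frac14$, where $g_s$ goes to the three outputs whose label omits $s$.

Use frames of four slots. In slot $s$, input 2 serves $g_s$ and input 1 reaches the other three outputs. Each output must then recover two broadcast packets per frame from the two slots in its label. Coding the two packets within their frame would require four pairwise independent combinations. Over the binary field there are only three.

Table I uses packets from earlier frames instead. The two packets of frame $n$ are $x_0(n)$ and $x_1(n)$, and both are taken to be zero for $n\le 0$.

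| Slot | Code in frame $n$ | Outputs |
|---|---|---|
| 0 | $x_0(n)\oplus x_1(n)$ | 01, 02, 03 |
| 1 | $x_0(n)\oplus x_1(n-1)$ | 01, 12, 13 |
| 2 | $x_0(n)\oplus x_1(n-2)$ | 02, 12, 23 |
| 3 | $x_0(n)\oplus x_1(n-3)$ | 03, 13, 23 |

TABLE I. THE DELAY CODE AT INPUT 1

Consider the output that hears slots $s<s'$. Suppose it enters frame $n$ knowing $x_1(m)$ for all $m<n-s$, as it does for $n=1$. Then slot $s'$ reveals $x_0(n)$, after which slot $s$ reveals $x_1(n-s)$, and the induction continues. Some early transmissions are redundant: output 23 receives $x_0(1)$ twice. The only effect is a fixed lag.

## III. THE RATE REGION

We first fix the model, which is that of [3].

*Definition 1 (**Flow and Sub-flow**):* A flow $f=(i,J)$ is a stream of packets from input $i$ to a nonempty set $J$ of outputs. Its sub-flows are the pairs $(f,j)$ with $j\in J$.

*Definition 2 (**Enhanced Conflict Graph**):* The graph $G$ has the sub-flows as vertices. Two of them are adjacent if they share an output, or if they share an input but belong to different flows. We write $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors $\chi^S$ of the stable sets $S$ of $G$.

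*Definition 3 (**Enhanced Rate Vector**):* Given a nonnegative vector $\mathbf r$ indexed by flows, $\mathbf e(\mathbf r)$ assigns the value $r_f$ to every sub-flow of $f$.

*Queuing assumptions:* Each flow has its own buffer. Packets are vectors over an arbitrary fixed field, and $\oplus$ denotes their sum, which for bit strings is XOR. In each slot the switch serves a stable set $S$ of $G$. Each flow $f$ represented in $S$ sends one linear combination of its buffered packets to all outputs $j$ with $(f,j)\in S$. The stable sets and coefficients may depend on past arrival times, but not on packet contents. Outputs know the coefficients of what they receive.

Arrivals occur at the start of a slot. Let $A_f(t)$ count the arrivals of $f$ in slots $1,\dots,t$. Let $D_f(t)$ count those that, by the end of slot $t$, have been decoded by every output of $f$ and removed from the buffer. The *backlog* is $Q_f(t)=A_f(t)-D_f(t)$.

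*Definition 4 (**Rate Region**):* The rate region $\Gamma$ is the set of $\mathbf r\ge 0$ for which some schedule keeps all backlogs bounded whenever $A_f(t)=r_ft+O(1)$ for all $f$.

Section III-C treats less regular arrivals.

### A. The delay code

Fix integers $1\le k\le F$. Arrange packets in $k$ *lanes* $x_0,\dots,x_{k-1}$, with $x_a(n)=0$ for $n\le 0$. For $0\le s<F$ and $n\ge1$, put

$$y_s(n)=\bigoplus_{a=0}^{k-1}x_a(n-sa).\tag{1}$$

*Lemma 1:* Let $H$ be a set of $k$ values of $s$. From the packets $y_s(n)$ with $s\in H$ and $1\le n\le N$, successive cancellation recovers every $x_a(n)$ with $n\le N-kF$.

*Proof:* As long as some received sum has exactly one unknown term, solve for that term. When this stops, let $u_a\ge1$ be the first unknown index in lane $a$, and define

$$\varphi(s)=\min_{0\le a<k}\,(u_a+sa),\qquad s\in\mathbb R .$$

Suppose some $u_a\le N-kF$. Then for each $s\in H$ we have $1\le\varphi(s)\le N$, so $y_s(\varphi(s))$ was received. Its term from lane $a$ has index $\varphi(s)-sa\le u_a$, so that term is unknown exactly when $a$ attains the minimum. Since cancellation has stopped, at least two lanes attain it. Thus $\varphi$ has a corner at each of the $k$ points of $H$. But the slope of $\varphi$ drops at every corner and lies in $\{0,\dots,k-1\}$, so there are at most $k-1$ corners, a contradiction. ∎

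### B. The stable set characterization

*Theorem 1:* With fanout splitting and intra-flow linear coding,
$$\Gamma=\{\mathbf r\ge0:\ \mathbf e(\mathbf r)\in\mathrm{STAB}(G)\}.$$
More precisely:

(a) If $\mathbf e(\mathbf r)\in \mathrm{STAB}(G)$, there are a constant $c$ and a schedule, computed from $\mathbf r$ and using only coefficients 0 and 1, such that for every arrival sequence and all $f$ and $t$,

$$Q_f(t)\le c+\max_{0\le\tau\le t}\big[A_f(t)-A_f(\tau)-r_f(t-\tau)\big].\tag{2}$$

(b) If $\mathbf A(t)/t\to\mathbf r$, and some schedule has $\mathbf Q(t)/t\to0$ along a sequence of times tending to infinity, then $\mathbf e(\mathbf r)\in\mathrm{STAB}(G)$.

*Proof:* The right side of (2) is bounded when $A_f(t)=r_ft+O(1)$, so (a) and (b) imply the formula for $\Gamma$.

**Achievability:** Write

$$\mathbf e(\mathbf r)=\sum_S\lambda_S\chi^S,\qquad \lambda_S\ge0,\qquad\sum_S\lambda_S=1.\tag{3}$$

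*Rational case.* Suppose the $\lambda_S$ have a common denominator $F$. Repeat a frame of slots $0,\dots,F-1$ in which each $S$ is served $F\lambda_S$ times. Every sub-flow of $f$ is then served in a fixed set of $k=Fr_f$ slots of the frame. Flows with $k=0$ are never served.

At the start of frame $n$, *load* the oldest waiting packets of $f$ into the $k$ places $x_0(n),\dots,x_{k-1}(n)$, and put zero in any place left unfilled. If $f$ is served in slot $s$ of this frame, send $y_s(n)$.

By Lemma 1, a packet loaded in frame $n$ is decoded by every output of $f$ by the end of frame $n+kF$. It occurs in no later sum (1), so it is then discarded. Hence at most $k(kF+1)$ loaded packets of $f$ are in the backlog at any time.

*Real case.* The solutions $(\mathbf r,\lambda)$ of (3) form a bounded polyhedron with integer constraints, so its vertices are rational. Thus $\mathbf r=\sum_v\mu_v\mathbf r^v$ is a finite convex combination, with all $\mu_v>0$, of vectors $\mathbf r^v$ covered by the rational case. Take a common frame length $F$, and give each $v$ its own lanes and its own frame count.

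In round $m=1,2,\dots$, run one frame of each $v$ for which $\lfloor m\mu_v\rfloor>\lfloor(m-1)\mu_v\rfloor$. After $m$ rounds, $v$ has run $\lfloor m\mu_v\rfloor$ frames. So $mF+O(1)$ slots have passed, and flow $f$ has been offered $mFr_f+O(1)$ places. Rounds have bounded length. Therefore the number of places offered to $f$ in the first $t$ slots is

$$P_f(t)=r_ft+O(1).\tag{4}$$

The number of loaded packets in the backlog remains bounded, since it is bounded for each $v$. None of these bounds depends on the arrivals.

*Waiting packets.* Let $\tau\in\{0,\dots,t\}$ be the last time at which no packet of $f$ was left waiting to be loaded. Every place offered in slots $\tau+1,\dots,t$ was filled. The number of packets waiting at time $t$ is therefore

$$A_f(t)-A_f(\tau)-\big(P_f(t)-P_f(\tau)\big).$$

Applying (4) and adding the loaded packets gives (2).

**Converse:** To decode $D_f(t)$ packets of $f$, an output $j$ needs at least $D_f(t)$ linear combinations from that flow. So $(f,j)$ lies in at least $D_f(t)$ of the first $t$ stable sets served. Delete it from some of them until it lies in exactly $D_f(t)$, and do this for every sub-flow. The sets remain stable, and the average of their incidence vectors is $\mathbf e(\mathbf D(t)/t)$. Along the given times $\mathbf D(t)/t\to\mathbf r$, and $\mathrm{STAB}(G)$ is closed. ∎

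*Remark 1:* No packet of a flow with $r_f>0$ is left behind. Packets are loaded in order of arrival, $P_f(t)\to\infty$, and every $v$ runs infinitely often.

*Remark 2:* The proof in [3] assumes rational coefficients in (3), so its counterpart here is the rational case. Lemma 1 takes the place of both the MDS code and the field-size argument, Proposition 3.1 of [3]. One could also obtain binary coefficients by emulating a large field on groups of slots, but that adds a layer on top of the MDS argument. The price of (1) is delay: Lemma 1 guarantees decoding within $kF$ further frames, whereas an MDS code decodes within the frame.

### C. Other notions of stability

Reference [3] does not fix an arrival model for its rate region theorem. The following corollary covers two other common choices.

*Corollary 1:*

1) Suppose $\mathbf A(t)/t\to\mathbf r$. Some schedule achieves $\mathbf Q(t)/t\to0$ if and only if $\mathbf r\in\Gamma$.
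2) Suppose the arrivals are *i.i.d.* over slots, with mean $\mathbf r$ and finite variances. If $(1+\epsilon)\mathbf r\in\Gamma$ for some $\epsilon>0$, some schedule achieves $\sup_tE[Q_f(t)]<\infty$ for all $f$. If $\mathbf r\notin\Gamma$, none does.

*Proof:* For 1), the maximum in (2) is at most $2\max_{\tau\le t}|A_f(\tau)-r_f\tau|=o(t)$. Necessity is Theorem 1(b).

For 2), use the schedule for $(1+\epsilon)\mathbf r$. Flows of rate zero almost surely have no arrivals. For any other flow, reversing time shows that the maximum in (2) is distributed as the maximum of the first $t$ steps of a random walk with drift $-\epsilon r_f$. Kingman's bound [15] states that a walk started at zero, with *i.i.d.* steps of mean $-\delta<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\delta)$. This bounds $E[Q_f(t)]$ uniformly in $t$.

Conversely, bounded means give $E\sum_n Q_f(n^2)/n^2<\infty$, so $\mathbf Q(n^2)/n^2\to0$ almost surely. Also $\mathbf A(t)/t\to\mathbf r$ almost surely. Apply Theorem 1(b) to one such sample path. ∎

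The boundary cannot be included in 2) in general. A single unicast flow with nonconstant *i.i.d.* arrivals of mean 1 has $E[Q_f(t)]\ge E[(A_f(t)-t)^+]\to\infty$ under every schedule.

## IV. CONCLUSIONS

The stable set description of a multicast switch with fanout splitting and intra-flow coding follows from time-sharing and one fact about the minimum of $k$ lines. Once a fixed decoding lag is accepted, sums of delayed packets replace the algebraic codes, for every packet length and every real rate vector in the region. The schedule needs the rates in advance, and we have not addressed the online algorithms of [3]. It would be interesting to find an equally simple XOR code for schedules that follow the queue lengths.
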